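# Uncertainty-Aware Greedification Converges under Persistent Evaluation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedification operator $\mathcal I_{\rm opt}$ of Oren et al. (2026) gives each action a step size that decreases with the uncertainty of its advantage. It is known to converge in finite-horizon Markov Decision Processes (MDPs) when the evaluation noise vanishes. We remove both restrictions. Under bounded, history-dependent variances, Generalized Policy Iteration with $\mathcal I_{\rm opt}$ converges almost surely in every finite discounted or finite-horizon MDP, at an exponential rate that we determine exactly. This holds for any regularization strength, any evaluation depth and any order of state updates. In the finite horizon, the variances may even grow like $i^\alpha$ at iteration $i$ if $\alpha<1/2$, and convergence can fail for every $\alpha>1/2$. Finally, a small modification of the operator converges whenever each state accumulates infinite precision. When the variances within each state are comparable, no algorithm converges under a weaker condition.

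## 1 Introduction

Reinforcement Learning (RL) algorithms alternate between estimating the values of a policy and moving the policy towards actions that look better. The estimates are noisy, and some are much noisier than others. Oren et al. (2026) derived an operator, $\mathcal I_{\rm opt}$, which accounts for this by scaling each estimated advantage according to its variance. Their convergence theorem (Theorem 4 there) concerns Generalized Policy Iteration (GPI) with independent Gaussian errors. It assumes a finite horizon and variances that tend to zero, and it states no rate.

These assumptions exclude natural uses of the operator. With a fixed evaluation budget per iteration, noise does not vanish. The Policy Iteration experiments of Oren et al. themselves use infinite horizons and non-vanishing variances. Both assumptions are also central to the proof. The finite horizon permits backward induction. Vanishing variance makes all step sizes asymptotically equal, so the weighting that defines $\mathcal I_{\rm opt}$ disappears in the limit.

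We analyze the operator while this weighting stays active, in two parts. First, we prove almost sure convergence and find its exact exponent under bounded variances, in discounted as well as finite-horizon MDPs (Theorem 1). The variances given to the operator may be wrong, and states may be updated at arbitrary relative frequencies.

Second, we let the variances grow. In the finite horizon, the critical growth exponent for $\mathcal I_{\rm opt}$ is $1/2$ (Theorem 2). The counterexample above this exponent suggests a repair, and the repaired operator reaches the information-theoretic limit (Theorem 3).

## 2 Preliminaries

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, mean rewards $r$, a discount $\gamma\in(0,1]$ and a kernel $P$. Any mass missing from $P(\cdot|s,a)$ represents termination. Throughout, the MDP is *contracting*: for some $\xi:\mathcal S\to[1,\infty)$ and $\lambda\in(0,1)$,
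$$\gamma\sum_{s'}P(s'|s,a)\xi(s')\le\lambda\xi(s)\qquad\text{for all }s,a.$$
Discounted MDPs satisfy this with $\xi=1$. In a finite-horizon MDP the states lie in time layers $1,\dots,H$, and we can take $\xi(s)=2^{H-\text{layer}(s)}$ and $\lambda=1/2$.

For $U:\mathcal S\to\mathbb R$, write
$$Q[U](s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s'),\qquad T_\pi U(s)=\sum_a\pi(a|s)Q[U](s,a).$$
The operator $T_\pi$ is monotone and is a $\lambda$-contraction in the norm $\|U\|=\max_s|U(s)|/\xi(s)$. Its fixed point is the value $V^\pi=:T_\pi^\infty U$. The optimal values are $V^*$ and $Q^*$, and the *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

**The learning process.** Fix $\beta,\tau^2>0$, an evaluation depth $k\in\{1,2,\dots,\infty\}$, a full-support policy $\pi_0$ and any $U_0$. At iteration $i$, let $Q_i=Q[U_i]$. The operator receives $\hat Q_i=Q_i+\epsilon_i$, variance estimates $\sigma_i^2(s,a)\ge0$ and a set $S_i\subseteq\mathcal S$ of states to update. It computes
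$$\hat A_i(s,a)=\hat Q_i(s,a)-\sum_b\pi_i(b|s)\hat Q_i(s,b),$$
$$v_i(s,a)=(1-\pi_i(a|s))^2\sigma_i^2(s,a)+\sum_{b\ne a}\pi_i(b|s)^2\sigma_i^2(s,b),\qquad w_i(s,a)=\frac{\tau^2\,\mathbf 1\{s\in S_i\}}{\beta(\tau^2+v_i(s,a))}.$$
GPI with $\mathcal I_{\rm opt}$ is the recursion
$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\big(w_i(s,a)\hat A_i(s,a)\big),\qquad U_{i+1}=T_{\pi_{i+1}}^kU_i.\tag{1}$$
The *synchronous* case $S_i=\mathcal S$ is the process of Oren et al. (2026), written with state values. As in their theorem, the noise enters only the improvement step.

Let $\mathcal F_i$ be the history before $\epsilon_i$ is drawn. It determines $\pi_i$, $U_i$, $S_i$ and $\sigma_i^2$. In the *Gaussian model*, the errors $\epsilon_i(s,a)$ are, given $\mathcal F_i$, independent with laws $\mathcal N(0,\sigma_i^2(s,a))$. We write $\bar\sigma_i^2(s)=\max_a\sigma_i^2(s,a)$ and note that $v_i(s,a)\le2\bar\sigma_i^2(s)$.

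**Definition 1 (Sharp Convergence).** Let $W_n(s,a)=\sum_{i<n}w_i(s,a)$. A run *converges sharply* if $Q_n\to Q^*$, $V^{\pi_n}\to V^*$ and, for all $s,a$,
$$W_n(s,a)\to\infty,\qquad\frac{\log\pi_n(a|s)}{W_n(s,a)}\to-\Delta(s,a).$$

In particular, the probability of every suboptimal action tends to zero.

## 3 Convergence under Persistent Noise

Our main result needs much less than the Gaussian model.

**Definition 2 (Admissible Noise).** The noise is *admissible* if there are a constant $B$ and a positive function $p$ such that, for all $i,s,a$ and all $\delta>0$,
$$\sigma_i^2(s,a)\le B,\qquad\mathbb E[\epsilon_i(s,a)\mid\mathcal F_i]=0,\qquad\mathbb E[\epsilon_i(s,a)^2\mid\mathcal F_i]\le B,$$
$$\mathbb P(\|\epsilon_i\|_\infty\le\delta\mid\mathcal F_i)\ge p(\delta).\tag{2}$$

The supplied variances need not equal the true ones, and the errors may be correlated across states and actions. Every conditionally centered Gaussian vector with variances at most $B$ satisfies (2). Indeed, it can be written as $\Sigma^{1/2}z$ with $z$ standard Gaussian, and each coordinate is then at most $\sqrt B\|z\|_2$ in absolute value.

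**Theorem 1 (Convergence).** *Consider any contracting MDP, any $\beta,\tau^2>0$ and any $k$. Suppose that the noise is admissible and that, almost surely, every state is updated infinitely often. Then GPI with $\mathcal I_{\rm opt}$ converges sharply almost surely. In the Gaussian model, admissibility can be replaced by $\sup_{i,s,a}\sigma_i^2(s,a)<\infty$ almost surely.*

**Intuition:** Without noise, a certain lower bound on the policy's value never decreases. With noise it can drop by a large amount at any time. However, each iteration has a fixed chance of starting an infinite stretch in which the cumulative noise stays small. Such stretches therefore start near every limit point of the run, including the one with the best lower bound. If that point were suboptimal, these stretches would produce a better limit point. The proof is in Appendices A.1–A.3.

Vanishing variances are bounded, so Theorem 1 contains Theorem 4 of Oren et al. (2026). With constant variances, it also gives the exact cost of uncertainty.

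**Corollary 1.** *In Theorem 1, suppose that updates are synchronous, $\sigma_i^2=\sigma^2$ does not depend on $i$, $|\mathcal A|\ge2$, and each state has a unique optimal action $a_s^*$. Then almost surely*
$$\lim_{n\to\infty}\frac1n\log\|V^*-V^{\pi_n}\|=-\min_{s,\;a\ne a_s^*}\frac{\tau^2\Delta(s,a)}{\beta\big(\tau^2+\sigma^2(s,a)+\sigma^2(s,a_s^*)\big)}.$$

**We conclude:** *persistent noise changes the exponent of convergence but leaves no error floor.*

## 4 Greedification under Growing Noise

### 4.1 A Threshold for $\mathcal I_{\rm opt}$

Since $\mathcal I_{\rm opt}$ discounts unreliable estimates, one might expect it to succeed whenever the estimates carry enough information. It does tolerate unbounded variances, but its threshold is lower than this.

**Theorem 2 (Critical Exponent).** *Let updates be synchronous, and fix any $\beta,\tau^2>0$ and $k$.*

*(a) In a finite-horizon MDP, suppose that $\mathbb E[\epsilon_i\mid\mathcal F_i]=0$ and $\mathbb E[\epsilon_i(s,a)^2\mid\mathcal F_i]\le\sigma_i^2(s,a)$. If all variances are almost surely $O(i^\alpha)$ for some $\alpha<1/2$, then GPI with $\mathcal I_{\rm opt}$ converges sharply almost surely.*

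*(b) Let $\alpha>1/2$. Take one state, horizon one and three actions with rewards $(1,0,0)$. Use the Gaussian model with variances $((i+1)^\alpha,1,1)$. From every full-support $\pi_0$, with positive probability the mass on the optimal action tends to zero.*

**Intuition:** The noise accumulated in a logit is at most of order roughly $\sqrt n$, whereas the step sizes add up to at least order $n^{1-\alpha}$. This gives (a). In (b), the two bad actions keep overtaking each other. The logit of the leader hardly moves, and overtaking pushes the leading logit up. It therefore grows roughly like $\sqrt n$ although neither action has a positive advantage, and the optimal action cannot catch up. Appendices A.4 and A.5 contain the proofs.

### 4.2 Reaching the Information Limit

The failure arises from step sizes within one state whose ratios are unbounded. Fix any cap $B\ge0$. Define $\mathcal I_{\rm pool}$ to agree with $\mathcal I_{\rm opt}$ at states where $\bar\sigma_i^2(s)\le B$. At all other states it replaces every $v_i(s,a)$ by $\bar\sigma_i^2(s)$.

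**Theorem 3 (Optimal Noise Tolerance).** *Assume the Gaussian model and consider the condition*
$$\sum_{i:\,s\in S_i}\frac1{1+\bar\sigma_i^2(s)}=\infty\qquad\text{for every }s.\tag{3}$$

*(a) If (3) holds almost surely, then GPI with $\mathcal I_{\rm pool}$ converges sharply almost surely, for every contracting MDP and all $\beta,\tau^2,k,B$.*

*(b) Let $|\mathcal A|\ge2$ and let updates be synchronous. Suppose that the variances are deterministic and positive, and that the ratios $\bar\sigma_i^2(s)/\sigma_i^2(s,a)$ are bounded. If (3) fails, then no algorithm that observes the MDP only through $(\hat Q_i)$ achieves $V^{\pi_n}\to V^*$ almost surely in all horizon-one MDPs.*

**Intuition:** A pooled update has drift and variance of the order of its step size at most, so high uncertainty only slows the clock of that state. Condition (3) says that every clock runs forever. If one of them stops, even the whole sequence of observations cannot identify the sign of a reward. See Appendix A.3 for the proof.

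For $1/2<\alpha\le1$, $\mathcal I_{\rm pool}$ thus solves the instance of Theorem 2(b) on which $\mathcal I_{\rm opt}$ fails.

## 5 Connections to Prior Work

With one common step size, (1) is the Natural Policy Gradient update. Under exact evaluation, Agarwal et al. (2021) prove its global convergence, and Müller and Cayci (2024) give essentially sharp gap-dependent exponents. Liu et al. (2025) treat finitely many Bellman backups per iteration, and Lan (2021) treats stochastic evaluation. Azar et al. (2012) and Vieillard et al. (2020) show that KL-regularized schemes average their errors over iterations. These analyses use a step size shared by all actions, so that the logits are a weighted sum of past $Q$-functions. The step sizes of $\mathcal I_{\rm opt}$ depend on the state, the action and the history, and this structure is lost.

Unequal update rates are a known obstacle. Tsitsiklis (2002) proves convergence of Monte Carlo optimistic policy iteration under uniform updates, and Chen (2026) shows that its state-value version can cycle under nonuniform ones. Laroche and Tachet des Combes (2021) allow arbitrary state weights for policy gradient updates with exact values.

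The closest work in method is Oliviers and Vinnicombe (2026). They combine monotone mean dynamics with a uniform lower bound on the probability that noise does not obstruct improvement, and we follow this strategy. Their theorem concerns greedy policies, square-summable learning rates and equal update frequencies for the actions of a state. Here the policies form a continuum, step sizes need not decay or agree across actions, and evaluation bootstraps. We handle this by maximizing a potential over the limit set of the run. The potential is the classical value bound of MacQueen (1966), and its use is related to the shift argument of Liu et al. (2025).

Our local estimate resembles stability arguments for strict equilibria under noisy exponential learning (Bravo and Mertikopoulos, 2017). Mei et al. (2024) prove almost sure convergence with arbitrary constant step sizes for a different algorithm, the stochastic gradient bandit. The backward induction in Theorem 2(a) follows Oren et al. (2025, 2026).

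## 6 Conclusions and Future Work

We showed that $\mathcal I_{\rm opt}$ needs neither a finite horizon nor vanishing noise, and we found its exact asymptotic rate. We also located its critical noise exponent in the finite horizon and gave a variant that reaches the information limit for comparable variances.

Our results are asymptotic and do not bound the initial transient. They leave open the boundary case $\alpha=1/2$, the critical exponent of the unmodified operator in discounted MDPs, and whether Theorem 1 needs condition (2). Noise that feeds back into the evaluation recursion is also not covered.

## Appendix A Proofs

Inequalities between functions are pointwise. The positive constants $c,C$ may change from line to line.

Let $A[\pi,U](s,a)=Q[U](s,a)-T_\pi U(s)$, $X_i=(\pi_i,U_i)$ and $A_i=A[X_i]$. Then (1) has the form
$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\big(w_i(s,a)A_i(s,a)+\zeta_i(s,a)\big),\qquad U_{i+1}=T^k_{\pi_{i+1}}U_i,\tag{4}$$
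where
$$\zeta_i(s,a)=w_i(s,a)\Big(\epsilon_i(s,a)-\sum_b\pi_i(b|s)\epsilon_i(s,b)\Big).\tag{5}$$
Thus $\pi_n$ is the softmax of the logits $\theta_n=\log\pi_0+\sum_{i<n}(w_iA_i+\zeta_i)$. Define the *clock* of state $s$ by
$$h_i(s)=\min_aw_i(s,a),\qquad t_{n,m}(s)=\sum_{i=n}^{m-1}h_i(s).$$

### A.1 A pathwise convergence criterion

This subsection is deterministic and applies to (4) with arbitrary $\zeta_i$. Fix $K\ge1$. Call $w$ *balanced* if $0\le w(s,a)\le\min\{1/\beta,Kw(s,b)\}$ for all $s,a,b$. The balanced arrays form a compact set. Call time $n$ *$\delta$-quiet* if
$$\Big|\sum_{i=n}^{m-1}\zeta_i(s,a)\Big|\le\delta\big(1+t_{n,m}(s)\big)\qquad\text{for all }m>n\text{ and all }s,a.$$
Since $\|U_i\|\le\max\{\|U_0\|,\|r\|_\infty/(1-\lambda)\}$, the set $\Omega$ of limit points of $(X_i)$ is nonempty and compact.

**Proposition 1.** *Suppose that every $w_i$ is balanced, that $t_{0,\infty}(s)=\infty$ for all $s$, and that:*

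**(Q)** *every point of $\Omega$ is the limit of a subsequence $X_{n_j}$ such that $n_j$ is $\delta_j$-quiet and $\delta_j\to0$.*

*Then the run converges sharply.*

We need two lemmas. Neither requires full support. Define the continuous functions
$$d(\pi,U)=\|(U-T_\pi U)_+\|,\qquad L(\pi,U)=T_\pi U-\frac{\lambda}{1-\lambda}d(\pi,U)\,\xi.$$
By definition,
$$U\le L(\pi,U)+\frac{d(\pi,U)}{1-\lambda}\xi.\tag{6}$$

**Lemma 1 (Potential).**

*(i) If $\pi'\propto\pi\exp(wA[\pi,U])$ with $w\ge0$, then $d(\pi',U)\le d(\pi,U)$ and $L(\pi',U)\ge L(\pi,U)$.*

*(ii) If $U'=T_\pi^kU$, then $d(\pi,U')\le\lambda d(\pi,U)$, $L(\pi,U')\ge L(\pi,U)$ and $U'\ge L(\pi,U)$.*

*Proof.* (i) We use the greedification argument of Oren et al. (2026). With $A=A[\pi,U]$ we have $(e^{wA}-1)A\ge0$. Hence $\sum_a\pi e^{wA}A\ge\sum_a\pi A=0$ at every state. This gives $T_{\pi'}U\ge T_\pi U$, which implies both claims.

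(ii) Write $d=d(\pi,U)$. From $T_\pi U\ge U-d\xi$ we get $T_\pi^{j+1}U\ge T_\pi^jU-\lambda^jd\xi$ for all $j$. With $\lambda^\infty=0$, it follows that $d(\pi,U')\le\lambda^kd$ and
$$U'\ge T_\pi U-\sum_{1\le j<k}\lambda^jd\xi,\qquad T_\pi U'\ge T_\pi U-\sum_{j=1}^k\lambda^jd\xi.$$
The claims follow because $\sum_{j=1}^k\lambda^j+\lambda^{k+1}/(1-\lambda)=\lambda/(1-\lambda)$. ∎

A *noiseless path* is a sequence $(\mu_m,u_m)$ satisfying (4) with $\zeta=0$ and balanced weights. Write $d_m$ and $L_m$ for the values of $d$ and $L$ along it. Lemma 1 and (6) give
$$d_{m+1}\le\lambda d_m,\qquad L_m\le L_{m+1},\qquad L_m\le u_{m+1}\le L_{m+1}+\frac{d_{m+1}}{1-\lambda}\xi.\tag{7}$$
The path is bounded, so $L_m$, $u_m$ and $T_{\mu_m}u_m$ converge to a common limit. Every limit point of the path therefore has the form $(\mu,V^\mu)$, and
$$L(\mu,V^\mu)=V^\mu\ge L_0.\tag{8}$$

For the second lemma, fix a policy $\bar\pi$ and set
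$$\bar V=V^{\bar\pi},\qquad\bar A=A[\bar\pi,\bar V],\qquad g(\pi)=T_\pi\bar V-\bar V.$$
Thus $g(\pi)(s)=\sum_a\pi(a|s)\bar A(s,a)$. Let $\Gamma$ be the smallest nonzero value of $|\bar A|$, or $1$ if there is none. Call $(\pi,U)$ *near* if
$$\max\{\|U-\bar V\|,\|g(\pi)\|\}\le\rho_0:=\frac{\Gamma}{24K\max_s\xi(s)}.$$
Since $A[\pi,U]-\bar A=(Q[U]-Q[\bar V])-(T_\pi U-T_\pi\bar V)-g(\pi)$, a near pair satisfies
$$|A[\pi,U]-\bar A|\le\frac\Gamma{8K},\qquad|g(\pi)|\le\frac\Gamma2.\tag{9}$$

**Lemma 2 (Local Monotonicity).** *Consider (4) with balanced weights. Let $n$ be $\delta$-quiet with $0\le\delta\le\Gamma/8$, let $m>n$, and suppose that $X_n,\dots,X_{m-1}$ are near. Put $D=\sum_{i=n}^{m-1}(w_iA_i+\zeta_i)$.*

*(i) If $\operatorname{sign}\bar A(s,a)>\operatorname{sign}\bar A(s,b)$, then $D(s,a)-D(s,b)\ge\frac\Gamma2t_{n,m}(s)-2\delta$.*

*(ii) $g(\pi_m)\ge g(\pi_n)-(e^{2\delta}-1)\|\bar A\|_\infty$.*

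*Proof.* Fix $s$, omit it from the notation, and write $t=t_{n,m}(s)$. The weights of each action sum to a number in $[t,Kt]$. By (9) and quietness:

- $D(a)\ge\frac34\Gamma t-\delta$ if $\bar A(a)>0$;
- $|D(a)|\le\frac14\Gamma t+\delta$ if $\bar A(a)=0$;
- $D(a)\le-\frac34\Gamma t+\delta$ if $\bar A(a)<0$.

This proves (i).

For (ii), let $y=g(\pi_n)(s)$ and $\mathcal B=\{a:\bar A(a)>y\}$. Since $|y|<\Gamma$, the set $\mathcal B$ is either $\{\bar A>0\}$ or $\{\bar A\ge0\}$. Put $\tilde D=D+\delta$ on $\mathcal B$ and $\tilde D=D-\delta$ elsewhere. By (i), there is a number $z$ such that $\tilde D\ge z$ on $\mathcal B$ and $\tilde D\le z$ elsewhere. Hence
$$\sum_a\pi_n(a)e^{\tilde D(a)-z}(\bar A(a)-y)\ge\sum_a\pi_n(a)(\bar A(a)-y)=0.$$
So $\bar A$ has mean at least $y$ under $\tilde\pi\propto\pi_ne^{\tilde D}$. Finally, $\pi_m\propto\pi_ne^D$ satisfies $e^{-2\delta}\tilde\pi\le\pi_m\le e^{2\delta}\tilde\pi$, which gives (ii). ∎

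*Proof of Proposition 1.*

**Step 1: A best limit point.** Let $x\in\Omega$ and take $n_j$ from (Q). Then $\|\zeta_{n_j}\|_\infty\le\delta_j(1+1/\beta)\to0$. Along a further subsequence, $w_{n_j}$ converges to a balanced array. By continuity, $X_{n_j+1}$ converges to a noiseless successor of $x$, which lies in $\Omega$. Repeating this, every point of $\Omega$ starts a noiseless path contained in $\Omega$.

Start such a path at a maximizer of $\sum_sL(\cdot)(s)$ over $\Omega$. By (8), its limit points are also maximizers. We obtain $(\bar\pi,\bar V)\in\Omega$ with $\bar V=V^{\bar\pi}$ and
$$\sum_sL(x)(s)\le\sum_s\bar V(s)\qquad\text{for all }x\in\Omega.\tag{10}$$
We apply Lemma 2 with this $\bar\pi$.

**Step 2: The run eventually stays near.** Take $n_j$ from (Q) for $(\bar\pi,\bar V)$. Let $\rho>0$ be small, as specified below, with $R:=\rho/(1-\lambda)\le\rho_0$. Let $m_j$ be the first $m\ge n_j$ with $\|g(\pi_m)\|\ge\rho$.

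If $\|g(\pi)\|\le\rho$, then $T_\pi$ maps the closed ball of radius $R$ around $\bar V$ into itself. For large $j$ we therefore have $m_j>n_j$ and $\|U_i-\bar V\|\le R$ for $n_j\le i<m_j$. All these $X_i$ are near.

Suppose that $m_j<\infty$ for infinitely many $j$. Pass to a subsequence with $\pi_{m_j}\to\mu_0$ and $U_{m_j-1}\to u$, and put $u_0=T_{\mu_0}^ku$. Then $(\mu_0,u_0)\in\Omega$ and $\|u-\bar V\|\le R$. Since $g(\pi_{n_j})\to0$ and $\delta_j\to0$, Lemma 2(ii) gives
$$g(\mu_0)\ge0,\qquad\|g(\mu_0)\|\ge\rho.\tag{11}$$
It follows that $T_{\mu_0}u\ge\bar V-R\xi\ge u-2R\xi$. Hence $d(\mu_0,u)\le2R$ and $L(\mu_0,u)\ge\bar V-C\rho$. In this step, $C$ depends only on $\xi$, $\lambda$ and $|\mathcal S|$.

Continue from $(\mu_0,u_0)$ along a noiseless path in $\Omega$. Lemma 1(ii) and (7) show that, for all $m$,
$$d_m\le2R,\qquad L_m\ge\bar V-C\rho,\qquad u_m\ge\bar V-C\rho.$$
The lower bound on every coordinate of $L_m$, combined with (10), gives $\|L_m-\bar V\|\le C\rho$. By (6) and the definition of $L$, both $u_m$ and $T_{\mu_m}u_m$ are then within $C\rho$ of $\bar V$. Consequently
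$$\|g(\mu_m)\|\le\lambda\|\bar V-u_m\|+\|T_{\mu_m}u_m-\bar V\|\le C\rho.$$

Choose $\rho$ so small that these bounds are at most $\rho_0$. The whole path is then near, and Lemma 2(ii) with $\delta=0$ gives $g(\mu_m)\ge g(\mu_0)$. A limit point $(\mu,V^\mu)\in\Omega$ of the path has $g(\mu)\ge g(\mu_0)\ge0$. Monotonicity of $T_\mu$ yields
$$V^\mu\ge T_\mu\bar V\ge\bar V+g(\mu_0).$$
By (11), this contradicts (10). So $m_j=\infty$ for all large $j$.

**Step 3: Optimality.** Fix such a $j$ with $\delta_j\le\Gamma/8$. Every $X_i$ with $i\ge n_j$ is near, $\pi_{n_j}$ has full support, and every clock diverges. By Lemma 2(i), $\pi_m(\cdot|s)$ concentrates on the actions for which $\bar A(s,\cdot)$ has the largest sign.

If some $\bar A(s,a)$ were positive, we would get $\liminf_mg(\pi_m)(s)\ge\Gamma$, contradicting (9). Hence $\bar A\le0$, so $\bar V=V^*$ and $\bar A=-\Delta$. The policies concentrate on optimal actions, and $V^{\pi_m}\to V^*$. Since $\|U_m-V^{\pi_m}\|\le\lambda\|U_{m-1}-V^{\pi_m}\|$, also $U_m\to V^*$ and $Q_m\to Q^*$.

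**Step 4: The rate.** There is a $\delta$-quiet time for every $\delta>0$, so $\sum_{i<n}\zeta_i(s,a)=o(t_{0,n}(s))$. Moreover, $A_i\to-\Delta$ and $t_{0,n}(s)\le W_n(s,a)\le Kt_{0,n}(s)$. Thus
$$\theta_n(s,a)=-\Delta(s,a)W_n(s,a)+o(t_{0,n}(s)).$$
Some action has gap zero, so $\log\sum_ae^{\theta_n(s,a)}=o(t_{0,n}(s))$. Subtracting this normalizer completes the proof. ∎

### A.2 Quiet times occur near every limit point

**Lemma 3.** *Suppose that there are $\mathcal F_i$-measurable sets $\mathcal R_i\subseteq\mathcal S$, constants $h_*,\nu>0$ and a positive function $q$ such that, conditionally on $\mathcal F_i$:*

1. *$\|\zeta_i\|_\infty\le\delta$ with probability at least $q(\delta)$, for every $\delta>0$;*
2. *for $s\in\mathcal R_i$, we have $h_i(s)\ge h_*$, and $\zeta_i(s,a)$ is centered with variance at most $\nu$;*
3. *the variables $\zeta_i(s,a)$ with $s\notin\mathcal R_i$ are independent centered Gaussians, possibly zero, with variances at most $\nu h_i(s)$.*

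*Then (Q) holds almost surely.*

*Proof.* We first show that, for every $\delta>0$, there is $c(\delta)>0$ such that
$$\mathbb P(n\text{ is }\delta\text{-quiet}\mid\mathcal F_n)\ge c(\delta)\qquad\text{for all }n.\tag{12}$$
Work conditionally on $\mathcal F_n$ and fix an integer $N$, chosen below. Let $N_i(s)$ count the times $j\in[n,i]$ with $s\in\mathcal R_j$. Call $i\ge n$ *special* if $N_i(s)\le N$ for some $s\in\mathcal R_i$. This event is $\mathcal F_i$-measurable, and there are at most $|\mathcal S|N$ special times. We split the cumulative noise at $(s,a)$ into three parts.

**Special times.** Put $\delta'=\delta/(2|\mathcal S|N)$ and $E_i=\{\|\zeta_i\|_\infty\le\delta'\}$. The process
$$Z_m=\prod_{n\le i<m,\ i\text{ special}}\frac{\mathbf 1_{E_i}}{\mathbb P(E_i\mid\mathcal F_i)}$$
is a mean-one martingale bounded by $q(\delta')^{-|\mathcal S|N}$. Let $\tilde{\mathbb P}$ have density $Z_\infty$. Under $\tilde{\mathbb P}$, the special times contribute at most $\delta/2$ in absolute value. At all other times $Z_{i+1}=Z_i$, so the conditional law of $\zeta_i$ is unchanged.

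**Other times with $s\in\mathcal R_i$.** The sum of $\zeta_i(s,a)/N_i(s)$ over these times is a $\tilde{\mathbb P}$-martingale. Its total variance is at most $\nu\sum_{j>N}j^{-2}\le\nu/N$. By Doob's inequality, these martingales all stay within $\delta h_*/4$ of zero, except with $\tilde{\mathbb P}$-probability at most
$$\frac{16\nu|\mathcal S||\mathcal A|}{N\delta^2h_*^2}.\tag{13}$$
When they do, summation by parts bounds the corresponding sum of $\zeta_i(s,a)$ over $i<m$ by $2N_{m-1}(s)\,\delta h_*/4\le\frac\delta2t_{n,m}(s)$.

**Other times with $s\notin\mathcal R_i$.** Let $G_m(s,a)$ be the sum of $\zeta_i(s,a)$ over these times $i<m$. Let $y_m(s,a)\le\nu t_{n,m}(s)$ be the sum of their conditional variances. For a standard Brownian motion $\mathsf b$, define
$$f(x,y)=\Pr\Big(|x+\mathsf b_u|\le\tfrac\delta2\big(1+(y+u)/\nu\big)\text{ for all }u\ge0\Big).$$
We have $f(0,0)>0$. Indeed, Brownian motion can stay in $[-\delta/2,\delta/2]$ until any fixed time, and if that time is large it is unlikely to cross the linear boundary afterwards.

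The Markov property gives $\mathbb Ef(x+\mathsf b_z,y+z)\ge f(x,y)$ for $z\ge0$. By assumption 3, the product $F_m=\prod_{s,a}f(G_m(s,a),y_m(s,a))$ is therefore a $\tilde{\mathbb P}$-submartingale with values in $[0,1]$. It vanishes whenever some $|G_m(s,a)|$ exceeds $\frac\delta2(1+t_{n,m}(s))$. Stopping at the first such time shows that this never happens with $\tilde{\mathbb P}$-probability at least $c_0=f(0,0)^{|\mathcal S||\mathcal A|}$.

Choose $N$ so that (13) is at most $c_0/2$. The three bounds add up to $\delta(1+t_{n,m}(s))$, so $n$ is $\delta$-quiet with $\tilde{\mathbb P}$-probability at least $c_0/2$. The bound on $Z_\infty$ proves (12) with $c(\delta)=q(\delta')^{|\mathcal S|N}c_0/2$.

**From (12) to (Q).** Fix $\delta$ and an open set $O$ of pairs $(\pi,U)$. Let $E^{(m)}$ be the event that some $n\ge m$ is $\delta$-quiet and has $X_n\in O$. For $n\ge m$,
$$\mathbb P(E^{(m)}\mid\mathcal F_n)\ge c(\delta)\mathbf 1\{X_n\in O\}.$$
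By Lévy's zero-one law, the left side tends to $\mathbf 1_{E^{(m)}}$. Hence, almost surely, if the run visits $O$ infinitely often, it does so at infinitely many $\delta$-quiet times. Applying this to a countable base of open sets and to $\delta=1,1/2,1/3,\dots$ gives (Q). ∎

### A.3 Proofs of Theorem 1, Corollary 1 and Theorem 3

*Proof of Theorem 1.* Since $v_i\le2B$, the weights are balanced with $K=1+2B/\tau^2$, and $h_i(s)\ge1/(\beta K)$ for $s\in S_i$. Every clock therefore diverges.

The noise (5) is conditionally centered with variance at most $4B/\beta^2$. It vanishes outside $S_i$ and satisfies $\|\zeta_i\|_\infty\le2\|\epsilon_i\|_\infty/\beta$. So Lemma 3 applies with $\mathcal R_i=S_i$ and $q(\delta)=p(\beta\delta/2)$. Proposition 1 gives the first claim.

For the Gaussian claim, fix an integer $B$. Set $\epsilon_i$ and $\sigma_i^2$ to zero at every iteration where some variance exceeds $B$, and keep the same sets $S_i$. The modified run has admissible noise. It equals the original run on the event $\sup\sigma_i^2(s,a)\le B$. The union of these events over $B$ has probability one. ∎

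*Proof of Corollary 1.* We have $\pi_i(a_s^*|s)\to1$, so $v_i(s,a)\to\sigma^2(s,a)+\sigma^2(s,a_s^*)$ for $a\ne a_s^*$. This determines the limit of $W_n(s,a)/n$, and hence that of $\frac1n\log\pi_n(a|s)$.

Put $\Delta_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$, and let $P_\pi$ be the state kernel under $\pi$. Then $V^*-V^\pi=\sum_{j\ge0}(\gamma P_\pi)^j\Delta_\pi$, so
$$\|\Delta_\pi\|\le\|V^*-V^\pi\|\le\|\Delta_\pi\|/(1-\lambda).$$
The value error thus has the exponent of the most slowly decaying suboptimal action. ∎

*Proof of Theorem 3.* (a) The weights are balanced with $K=1+2B/\tau^2$. For $s\in S_i$ we have $h_i(s)\ge\tau^2/(\beta(\tau^2+2\bar\sigma_i^2(s)))$, so (3) makes every clock diverge.

Take $\mathcal R_i=\{s\in S_i:\bar\sigma_i^2(s)\le B\}$. Assumption 2 of Lemma 3 holds as above. At every other state the weights are equal across actions. The baseline term of (5) then cancels in the normalization, and (4) holds with $\zeta_i(s,a)=h_i(s)\epsilon_i(s,a)$. These variables are conditionally independent Gaussians with variance
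$$h_i(s)^2\sigma_i^2(s,a)\le h_i(s)\tau^2/\beta\le\tau^2/\beta^2.$$
This is assumption 3. The whole vector $\zeta_i$ is conditionally centered Gaussian with uniformly bounded variances, which gives assumption 1. Now apply Proposition 1.

(b) Suppose that (3) fails at $s_0$, and fix an action $a_0$. Then $\bar\sigma_i^2(s_0)\to\infty$, and the bounded ratios give $\sum_i1/\sigma_i^2(s_0,a_0)<\infty$.

Consider the two horizon-one MDPs with $r(s_0,a_0)=\pm1$ and all other rewards zero. By Kakutani (1948), the product measures $\bigotimes_i\mathcal N(1,z_i)$ and $\bigotimes_i\mathcal N(-1,z_i)$ have the same null sets when $\sum_i1/z_i<\infty$. The two laws of the observations, together with any internal randomness of the algorithm, therefore have the same null sets. Convergence requires $\pi_n(a_0|s_0)\to1$ in one MDP and $\pi_n(a_0|s_0)\to0$ in the other. These cannot both hold almost surely. ∎

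### A.4 Convergence below the critical exponent

*Proof of Theorem 2(a).* We may assume $\alpha\ge0$. Since $(\tau^2+v)^2\ge4\tau^2v$,
$$w_i(s,a)^2v_i(s,a)\le\frac{\tau^2}{4\beta^2}.\tag{14}$$
By Cauchy–Schwarz, $\mathbb E[\zeta_i(s,a)^2\mid\mathcal F_i]\le|\mathcal A|\,w_i(s,a)^2v_i(s,a)$, which is bounded. Since $2(1-\alpha)>1$, the martingale strong law gives $\sum_{i<n}\zeta_i=o(n^{1-\alpha})$ almost surely. The variance bound gives $t_{0,n}(s)\ge cn^{1-\alpha}$, where $c>0$ may depend on the run. Fix a run with both properties.

We prove by backward induction over layers that $\sum_i\pi_i(b|s)<\infty$ whenever $\Delta(s,b)>0$. Suppose that this holds in all layers after that of $s$.

For $i\ge H$, the function $U_i$ is determined by the last $H$ backups. These use policies among $\pi_{i-H+1},\dots,\pi_i$, so $U_i$ is the value of a nonstationary policy built from them. On the later layers, $|U_i-V^*|$ is thus at most a constant times the total probability that these $H$ policies give to suboptimal actions there. It follows that $\|Q_i(s,\cdot)-Q^*(s,\cdot)\|_\infty$ is summable.

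Omit $s$ and treat the suboptimal actions in decreasing order of gap. Let $a^*$ be optimal. Let $b$ be suboptimal, and suppose that every action with a larger gap has summable probability. Then there is a summable sequence $e_i\ge0$ such that
$$A_i(a^*)\ge-e_i,\qquad A_i(b)\le e_i,\qquad A_i(a^*)-A_i(b)\ge\Delta(b)-e_i.$$
Write each weight as $h_i$ plus a number in $[0,1/\beta]$. This gives
$$w_i(a^*)A_i(a^*)-w_i(b)A_i(b)\ge h_i\Delta(b)-3e_i/\beta.$$
Summing, $\log(\pi_n(a^*)/\pi_n(b))\ge c\Delta(b)n^{1-\alpha}-o(n^{1-\alpha})$. So $\pi_n(b)$ is summable, which completes both inductions.

It follows that $Q_n\to Q^*$, $V^{\pi_n}\to V^*$ and $\sum_i\|A_i+\Delta\|_\infty<\infty$. Therefore $\theta_n=-\Delta W_n+o(n^{1-\alpha})$, and the log-normalizer is $o(n^{1-\alpha})$. Since $W_n\ge cn^{1-\alpha}$, the convergence is sharp. ∎

### A.5 Failure above the critical exponent

*Proof of Theorem 2(b).* Label the actions $0,1,2$, with $0$ optimal. Put $\kappa_i=\frac12(i+1)^{-2-\alpha}$, and fix $\eta$ with $\max\{1/4,1-\alpha\}<\eta<1/2$.

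We first study an auxiliary Markov chain. Let $\tilde\pi_i$ give action $0$ probability $\min\{\pi_i(0),\kappa_i\}$, and let it have the same odds between actions $1$ and $2$ as $\pi_i$. The auxiliary chain adds $w_i\hat A_i$ to its logits as usual, but computes $w_i$ and $\hat A_i$ from $\tilde\pi_i$. It makes the true update whenever $\pi_i(0)\le\kappa_i$. Steps 1–4 concern this chain, with $v_i$, $A_i$ and $\zeta_i$ computed from $\tilde\pi_i$.

**Step 1: The optimal logit grows slowly.** We have $v_i(0)\ge(i+1)^\alpha/4$. The drift $w_i(0)A_i(0)$ and the conditional variance $w_i(0)^2v_i(0)$ both lie in $[0,C(i+1)^{-\alpha}]$. Summing the drift and applying the martingale strong law gives $\theta_n(0)=o(n^\eta)$ almost surely.

**Step 2: A decomposition of the leading bad logit.** For $a=1,2$, the advantage is $A_i(a)=-\tilde\pi_i(0)$, and $\sum_i\kappa_i<\infty$. So $\theta_n(a)$ is within a deterministic constant of $M_n(a)=\sum_{i<n}\zeta_i(a)$.

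Let $x_i=M_i(1)-M_i(2)$. Let $\ell_i\in\{1,2\}$ be the action with the larger $M_i$, with ties going to $1$, and let $\ell_i'$ be the other. Define
$$Y_i=\zeta_i(\ell_i)-\zeta_i(\ell_i'),\qquad J_i=(-|x_i|-Y_i)_+.$$
Checking one increment at a time gives
$$\max_{a=1,2}M_n(a)=\sum_{i<n}\zeta_i(\ell_i)+\sum_{i<n}J_i,\qquad|x_n|=\sum_{i<n}Y_i+2\sum_{i<n}J_i.\tag{15}$$

Given $\mathcal F_i$, the variable $Y_i$ is a centered Gaussian with variance in a fixed interval $[c,C]$. The upper bound follows from (14). For the lower bound, note that $v_i(1),v_i(2)\le3$. The coefficient of $\epsilon_i(1)$ in $\zeta_i(1)-\zeta_i(2)$ is therefore
$$w_i(1)(1-\tilde\pi_i(1))+w_i(2)\tilde\pi_i(1)\ge\frac{\tau^2}{\beta(\tau^2+3)}.$$

**Step 3: Overtaking contributes at least order $n^\eta$.** Put $\Sigma_m=\sum_{i<m}Y_i$. Since $J_i\ge0$, (15) implies
$$2\sum_{i<n}J_i\ge-\min_{m\le n}\Sigma_m.$$
Fix $\eta'\in(\eta,1/2)$. Let $T$ be the first exit time of $\Sigma$ from $(-n^\eta,n^{\eta'})$, capped at $n$. The uniform Gaussian tails give $\mathbb E\max_{i<n}Y_i^2\le C\log n$ for $n\ge2$, which controls the overshoot. Optional stopping yields
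$$0=\mathbb E\Sigma_T\ge n^{\eta'}\mathbb P(\Sigma_T\ge n^{\eta'})-Cn^\eta,\qquad c\,\mathbb ET\le\mathbb E\Sigma_T^2\le Cn^{2\eta'}.$$
Hence
$$\mathbb P\Big(\min_{m\le n}\Sigma_m>-n^\eta\Big)\le\mathbb P(\Sigma_T\ge n^{\eta'})+\frac{\mathbb ET}n\le C\big(n^{\eta-\eta'}+n^{2\eta'-1}\big).$$
Apply Borel–Cantelli along powers of two and use monotonicity in $n$. Almost surely, $\sum_{i<n}J_i\ge cn^\eta$ for all large $n$.

**Step 4: The leader's own noise is smaller.** We have $\tilde\pi_i(\ell_i')\le Ce^{-|x_i|}$ and $\tilde\pi_i(0)\le\kappa_i$. Thus
$$\mathbb E[\zeta_i(\ell_i)^2\mid\mathcal F_i]\le v_i(\ell_i)/\beta^2\le Ce^{-2|x_i|}+C(i+1)^{-2}.$$
The function $\phi=\log\cosh$ satisfies $0\le\phi(x)\le|x|$ and $\phi''(x)\ge e^{-2|x|}$. Since $x_{i+1}-x_i=\pm Y_i$ with an $\mathcal F_i$-measurable sign, Taylor's formula gives
$$\mathbb E[\phi(x_{i+1})-\phi(x_i)\mid\mathcal F_i]\ge\tfrac12e^{-2|x_i|}\,\mathbb E\big[Y_i^2e^{-2|Y_i|}\mid\mathcal F_i\big]\ge ce^{-2|x_i|}.$$
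Therefore $\mathbb E\sum_{i<n}e^{-2|x_i|}\le C\,\mathbb E|x_n|\le C\sqrt n$. The martingale $\sum_{i<n}\zeta_i(\ell_i)$ thus has second moment at most $C\sqrt n$. Since $\eta>1/4$, Doob's inequality and Borel–Cantelli along powers of two show that it is $o(n^\eta)$ almost surely.

Combining the four steps, $\max_{a=1,2}\theta_n(a)-\theta_n(0)\ge cn^\eta$ for all large $n$. Almost surely, the auxiliary chain therefore satisfies $\pi_n(0)\le e^{-cn^\eta}\le\kappa_n$ eventually. Choose a deterministic $n_0\ge1$ such that, with positive probability, $\pi_n(0)\le\kappa_n$ for all $n\ge n_0$.

**Step 5: Transfer to the true chain.** For any policy $\pi$ and positive weights $w$, the linear map $\epsilon\mapsto\zeta$ in (5) has range $\{z:\sum_a\pi(a)z(a)/w(a)=0\}$. This plane contains no nonzero constant vector, so it maps onto the space of logits modulo constants. Each transition of either chain therefore has a strictly positive density on the open simplex. In particular, the two laws of $\pi_{n_0}$ have the same null sets.

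Let $\psi(\pi)$ be the probability that a chain started from $\pi$ at time $n_0$ has $\pi_n(0)\le\kappa_n$ for all $n\ge n_0$. The chains agree until this inequality first fails, so $\psi$ is the same function for both. We showed that $\mathbb E\psi(\pi_{n_0})>0$ for the auxiliary chain, and hence this also holds for the true chain. Since $\kappa_n\to0$, the true chain has $\pi_n(0)\to0$ with positive probability. ∎
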